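# A Context Barrier for Limit Architectures: Rigidity and a Sharp Fourth-Root Law for Nonexpansive Pre-LayerNorm Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability at large depth is a central requirement in the theory of foundation models. Shu, Jia, Meng and Xu obtain limit architectures and scaling laws for GPT-2-like models by treating every pre-LayerNorm sublayer as a nonexpansive operator. This paper determines how much use of context that hypothesis permits, and how much is gained by relaxing it. We show that: (i) with exact normalization, a pre-LayerNorm sublayer is nonexpansive if and only if it is a smooth convex gradient step on each token separately, so a stack of such sublayers is a bigram model; (ii) with a regularizer $\epsilon>0$, the only attention branches that are dissipative on the whole space are constant; (iii) if the sublayer Lipschitz constants multiply to $e^\Delta$ with $\Delta\le1$, then under exact normalization a bounded change of context moves a token by $O(\Delta^{1/4})$, uniformly in depth, width and sequence length; (iv) causal softmax attention attains this order at every depth. For $L$ exactly nonexpansive sublayers with uniformly Lipschitz branches and $\epsilon>0$, the sharp order is $\min\{1,(\epsilon L)^{1/4}\}$. These estimates give a lower bound on the excess risk that holds for all data sizes and training times.

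## 1 Introduction

The performance of large language models improves predictably with scale [2], and some of their abilities appear only in large models [3]. Shu et al. [1] study these phenomena through the *limit architecture*, an infinite composition of blocks. Their criteria for its existence involve the Lip number $\mathrm{Lip}(T)=\lim_k\mathrm L(T^k)^{1/k}$, where $\mathrm L$ is the Lipschitz constant. They give the rate $N^{-1/2}+P^{-1/2}+\beta^K$ for convergence to the limiting performance, in terms of data size $N$, model size $P$ and training steps $K$.

Their main application is to the pre-LayerNorm (pre-LN) architecture of GPT-2 [4, 5]. They assume that its residual branches are dissipative, and treat each sublayer as an averaged, hence nonexpansive, operator [1, Examples 7 and 9, Corollaries 1–3]. A convergence rate does not say how good the limit is. We therefore ask what such a model can compute, and whether a small allowance of expansion, spread over very many layers, changes the answer.

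The obstruction comes from the position of the normalization. A pre-LN branch does not respond when one token is rescaled, so the Jacobian of the sublayer fixes one direction per token. If the Jacobian has norm at most one, its adjoint fixes these directions too. Integrating this constraint shows that the tokens cannot interact.

The quantitative version is harder. An estimate for single layers, added over $L$ layers, loses a power of $L$. Our main tool is an inequality that removes this loss entirely. The findings are as follows.

- **Rigidity.** We characterize the nonexpansive pre-LN sublayers under exact normalization, for arbitrary branches and every norm built from the token lengths (Theorem 1). With regularized normalization, a globally dissipative attention branch is constant (Theorem 2).
- **A depth-independent fourth-root law.** The influence of context is bounded by the fourth root of a stability budget $\Delta$, which records the total expansion and the effect of the regularizer (Theorem 3).
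- **Matching constructions.** Causal softmax attention attains this bound, jointly in the budget and in the size of the change of context, at every depth (Theorem 4).
- **A floor for the risk.** The gain over the best bigram predictor is $O(\Delta^{1/4})$, and this order is attained. Nonexpansive stacks need depth of order $1/\epsilon$ to achieve a fixed gain (Theorem 5).

Section 2 discusses earlier work, Section 3 fixes the model, and Section 4 states the tools. Sections 5 and 6 contain the exact and the quantitative results. The proofs are in the appendices.

## 2 Related Work

### 2.1 Lipschitz Constants of Transformers

Kim et al. [6] showed that dot-product attention is not globally Lipschitz. Castin et al. [7] estimated its constant on bounded sets, and Emadi [8] gave upper bounds for complete pre-LN and post-LN layers. Architectures with Lipschitz guarantees replace the normalization or reweight the skip connection [9, 10]. Furuya et al. [11] proved universal approximation for unnormalized Transformers that are 1-Lipschitz in the query for each fixed context.

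Closest to our setting, Buehlmaier [12] records the radial kernel of the normalization Jacobian and measures operator norms above one at fixed points of looped pre-LN blocks. Lam [13] notes that iterating a strict contraction erases the input. That argument does not apply at Lipschitz constant one, the critical case emphasized in [1]. We know of no earlier theorem that bounds the interaction between tokens by the excess of the sublayer Lipschitz constants over one.

### 2.2 Rigidity under Layerwise Constraints

Huster et al. [14] and Anil et al. [15] showed that layerwise norm constraints can prevent ReLU networks from representing simple 1-Lipschitz functions. Their obstruction depends on the activation function. Ours holds for every branch placed after the normalization.

Several classical ideas enter the proofs. A Hilbert space contraction and its adjoint have the same fixed vectors [16]. The passage from monotonicity and scale invariance to a potential parallels the normality argument of plasticity theory [17]. The splitting in Lemma 2 is suggested by proofs of the Baillon–Haddad theorem [18]. Testing a monotone map against a positive matrix-valued measure, as Lemma 1 does along curves, is the duality described in [19]. Appendix C.2 uses the standard density argument for ridge functions [20].

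## 3 Formulation and Modelling for Stability and Context Influence

### 3.1 Prerequisites

A state is a sequence $X=(x_1,\dots,x_n)$ of tokens in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|X\|^2=\sum_j|x_j|^2$, and $\iota_i y$ for the sequence with $y$ in position $i$ and zeros elsewhere. The normalization acts on each token by

$$\mathrm{LN}_\epsilon(x)=\frac{\Pi x}{\sqrt{|\Pi x|^2+\epsilon}},\qquad \epsilon\ge0 .$$

Here $\Pi$ subtracts the mean (LayerNorm) or is the identity (RMSNorm). When $\epsilon=0$, only states with all $\Pi x_j\ne0$ are considered.

A *pre-LN sublayer* is a map

$$T=I+F,\qquad F(X)=G(\mathrm{LN}_\epsilon x_1,\dots,\mathrm{LN}_\epsilon x_n),$$

where $G$ is any locally Lipschitz map. The gain, the bias and the factor $\sqrt d$ of the usual normalization are absorbed into $G$. The branch $F$ is *dissipative* if $\langle F(X)-F(X'),X-X'\rangle\le0$ for all $X,X'$. This holds whenever $T$ is nonexpansive.

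Multi-head softmax attention, including its biases, has the form

$$G_i(y)=b_0+\sum_h\sum_j a^h_{ij}V_hy_j,\qquad a^h_{ij}\propto\exp\langle Q_hy_i+q_h,\,y_j\rangle,\qquad \sum_ja^h_{ij}=1. \tag{1}$$

The index $j$ runs over all tokens, or over $j\le i$ under the causal mask. As in [1], the number of heads is unrestricted.

### 3.2 Stability Budget and Context Influence

Fix an input set $\mathcal X$ and pre-LN sublayers $T_1,\dots,T_L$. Put $f_k=T_k\circ\dots\circ T_1$ and $f_0=I$.

**Definition 1 (Stability budget).** Let $\kappa,r,R>0$. Let $U_k$ be the open $\kappa$-neighbourhood of the union of the segments $[f_{k-1}X,f_{k-1}X']$ over $X,X'\in\mathcal X$. Assume that every token $y$ of every state in every $U_k$ satisfies $|\Pi y|\ge r$ and $|y|\le R$. Put

$$\ell_k=\max\Big\{1,\ \operatorname*{ess\,sup}_{U_k}\|DT_k\|\Big\},$$

and let $M_k$ be the Lipschitz constant of $G_k$ restricted to $\mathrm{LN}_\epsilon(U_k)$. The *Lipschitz product* and the *stability budget* are

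$$\Lambda=\prod_k\ell_k,\qquad \Delta=\log\Lambda+\frac{\epsilon}{r^3}\sum_kM_k .$$

Lipschitz bounds are thus required only near the segments joining hidden states. Nonexpansive sublayers give $\Lambda=1$.

**Definition 2 (Context influence).** For $w>0$, let

$$\mathcal C(w)=\sup\big\{|f_L(X)_i-f_L(X')_i| :\ 1\le i\le n,\ X,X'\in\mathcal X,\ x_i=x_i',\ \|X-X'\|\le w\big\}.$$

If $\mathcal C$ vanishes identically, the prediction at each position depends only on the token at that position. For next-token prediction, this is a bigram model.

## 4 Research Tools

### 4.1 The Radial Direction

The derivative of $t\mapsto\mathrm{LN}_\epsilon((1+t)x)$ at $t=0$ is $\epsilon\,\Pi x/(|\Pi x|^2+\epsilon)^{3/2}$. Hence, at every point $X\in U_k$ where $T_k$ is differentiable,

$$\|DT_k(X)\,\iota_ix_i-\iota_ix_i\|\le\epsilon M_kr^{-3}R. \tag{2}$$

For $\epsilon=0$, the Jacobian of any pre-LN sublayer fixes each $\iota_ix_i$ exactly. This is the only property of the architecture used in Theorems 1 and 3.

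### 4.2 An Inequality on the Cube

**Lemma 1.** *Let $\mathbf q=(p,q_1,q_2)$ and $\varphi$ be $C^1$ functions of $c=(s,\alpha,\beta)\in[0,1]^3$, and let $\sigma\ge0$. Suppose that at every point, for all $\dot c=(\dot s,\dot\alpha,\dot\beta)\in[0,1]^3$ and $\lambda\in\mathbb R$,*

$$\langle\dot c,D\mathbf q\,\dot c\rangle+\lambda\big(D\varphi\,\dot c-q_1\dot\alpha+q_2\dot\beta\big)\le\sigma(\lambda^2+|\lambda|). \tag{3}$$

*Then, for $0<\theta\le1/6$,*

$$(\theta p+q_1+q_2)(1,1,1)-(\theta p+q_1+q_2)(0,0,0)\le170\,\sigma/\theta .$$

Taking $\lambda=0$ in (3) controls only the increment of $p+q_1+q_2$. The approximate potential $\varphi$ allows the weight of $p$ to be lowered to $\theta$.

### 4.3 Discounting the Context

Fix a position $i$, and define

$$\|X\|_\theta^2=|x_i|^2+\theta\sum_{j\ne i}|x_j|^2 .$$

**Lemma 2.** *Let $\|X-X'\|\le\kappa\le R/2$, and let $\mathcal B$ be the open ball of radius $\kappa$ about $(X+X')/2$. Let $S$ be nonexpansive on $\mathcal B$. Suppose that $|z_i|\le R$ and $\|DS(Z)\iota_iz_i-\iota_iz_i\|\le\tau R$ for almost every $Z\in\mathcal B$. Then, for $0<\theta\le1/6$,*

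$$\|SX-SX'\|_\theta^2\le\|X-X'\|_\theta^2+340\,\tau R^2/\theta .$$

The leading coefficient is exactly one and the error is linear in $\tau$. These two features allow the estimate to be summed over any number of layers. Both lemmas are proved in Appendix A.

## 5 The Necessary and Sufficient Condition for Nonexpansiveness

Let $\Phi$ be any norm on $\mathbb R^n$ that is invariant under sign changes of the coordinates, and put $\|X\|_\Phi=\Phi(|x_1|,\dots,|x_n|)$. This family includes the Euclidean norm and the maximum of the token lengths.

**Theorem 1.** *Let $\epsilon=0$ and let $U$ be an open convex set of states. A pre-LN sublayer $T$ is nonexpansive on $U$ for $\|\cdot\|_\Phi$ if and only if*

$$T(X)_i=x_i-\nabla\psi_i(x_i),\qquad X\in U,\quad 1\le i\le n, \tag{4}$$

*where each $\psi_i$ is convex with 2-Lipschitz gradient on the $i$-th projection of $U$. If $F$ is only assumed dissipative on $U$, then (4) still holds with convex $\psi_i$.*

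**Corollary 1.** *Let $\epsilon=0$. Suppose that all sublayers after the first $K_0$ are nonexpansive, or have dissipative branches, on a convex set with nonempty interior that contains their inputs. If the limit architecture $f^*=\lim_kf_k$ exists, then $f^*(X)_i$ is a function of $f_{K_0}(X)_i$ alone.*

The infinite tail therefore exchanges no information between positions. For attention on the whole space, a positive regularizer does not help.

**Theorem 2.** *Let $\epsilon>0$, $n\ge3$ and $\operatorname{rank}\Pi\ge2$. Let $G$ be the attention map (1), with or without the causal mask. If $F=G\circ\mathrm{LN}_\epsilon$ is dissipative on $(\mathbb R^d)^n$, then $F$ is constant.*

The proofs are in Appendix B.

**Remark 1.**

(i) The normalization is essential. The unnormalized map $(z,x)\mapsto(z/2,(z+x)/2)$ is causal and averaged, and it mixes the two tokens.

(ii) The results concern the hypothesis through which [1] verifies its criteria for GPT-2. The weaker condition $\mathrm{Lip}(T)\le1$ does not by itself prevent mixing. For $\epsilon>0$, the shear $(z,x)\mapsto(z,x+\mathrm{LN}_\epsilon z)$ has Lip number one, although its iterates diverge whenever $\Pi z\neq0$.

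## 6 Scaling Laws of Context Influence

### 6.1 The Fourth-Root Law

**Theorem 3.** *In the setting of Definition 1, put $m=\lceil\Lambda w/\kappa\rceil$. Then*

$$\mathcal C(w)\le\Lambda\min\Big\{w,\ 8\sqrt{mRw}\;\Delta^{1/4}\Big\}.$$

*The same bound holds for the limit architecture of an infinite stack, whenever it exists and $\Delta<\infty$.*

The proof is in Appendix C.1. The constant is independent of $L$, $d$ and $n$, and no mask or weight sharing is assumed. For $\epsilon=0$, the bound is also independent of the sizes of the branches. In particular, strong contraction in some directions cannot make up for a small budget.

### 6.2 Matching Lower Bounds

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Take $n=2$ and $(\kappa,r,R)=(\frac14,\frac12,\frac32)$, with $d=2$ for RMSNorm or $d=3$ for LayerNorm. Let $L\ge1$ and $0<w\le1/8$. In each case below, there are a two-point input set of diameter $w$ and a causal softmax attention sublayer whose $L$-fold stack has the stated properties.*

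*(i) For $\epsilon=0$ and any $\delta\in(0,1]$: $\ \Delta\le\delta$, $\ \Lambda\le3/2$, and*

$$\mathcal C(w)\ge c\min\{w,\sqrt w\,\delta^{1/4}\}.$$

*(ii) For any $\epsilon\in(0,1]$: $\ \Lambda=1$, $\ M_k\le C$, and*

$$\mathcal C(w)\ge c\min\{w,\sqrt w\,(\epsilon L)^{1/4}\}.$$

The proof is in Appendix C.2. The number of heads is allowed to depend on the parameters.

In both cases $m=1$, so Theorem 3 is sharp up to an absolute factor, jointly in $w$ and the budget. Part (i) shows that one sublayer already attains the order that is available to any number of sublayers with the same Lipschitz product. Part (ii) gives the sharp dependence on depth for exactly nonexpansive sublayers.

### 6.3 The Lower Bound on the Risk

Let $s=(s_1,\dots,s_n)$ be a random sequence over a finite vocabulary, and let $y$ be the next token. Each $s_j$ is embedded by an arbitrary position-dependent map. Let $\mathcal X$ be the set of embedded sequences in the support, and let $w$ be its diameter. Suppose that the logits are an $L_0$-Lipschitz function of $f_L(X)_n$, with the maximum norm on logits.

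Let $\mathcal E$ be the cross-entropy risk minus the Bayes risk. Put

$$\mathsf I=H(y\mid s_n)-H(y\mid s).$$

This is the information about $y$ that the context carries beyond the current token.

**Theorem 5.** *Every model satisfying Definition 1 has*

$$\mathcal E\ \ge\ \mathsf I-16L_0\Lambda\sqrt{mRw}\;\Delta^{1/4}.$$

*The exponent is optimal. On a copying task with $\mathsf I=\log2$, $L_0=1$ and $w=1/8$, the models of Theorem 4 achieve $\mathcal E\le\mathsf I-c'\delta^{1/4}$ in case (i), and $\mathcal E\le\mathsf I-c'\min\{1,\epsilon L\}^{1/4}$ in case (ii). Here $c'>0$ is absolute.*

The proof is in Appendix C.3. The bound holds for each choice of weights, so it applies for all data sizes and training steps. It also applies to the limit architecture. The scaling laws of [1] measure the distance to the limiting performance, while Theorem 5 limits that performance itself.

For nonexpansive sublayers with $\epsilon=0$, it gives $\mathcal E\ge\mathsf I$. For nonexpansive sublayers with $\epsilon>0$ and $M_k\le M$, reaching $\mathcal E\le\mathsf I/2$ requires

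$$L\ \ge\ \frac{r^3}{\epsilon M}\left(\frac{\mathsf I}{32L_0\sqrt{mRw}}\right)^4 .$$

The constants have not been optimized, and we do not claim that they give useful numerical bounds for trained models.

## 7 Conclusions

With exact normalization, nonexpansive pre-LN sublayers cannot use context. A small stability budget $\Delta$ allows context influence of order $\Delta^{1/4}$ and no more, at any depth. Under the bounds of Definition 1 and a Lipschitz readout, a limit theory for GPT-2-like models that beat bigram prediction by a fixed amount must therefore allow a budget bounded away from zero.

We have not determined the sharp quantitative law in non-Euclidean norms, or the best lower bound with a fixed number of heads. It would also be useful to study blocks that are nonexpansive as a whole while their sublayers expand.

## Appendix A Proof Details in Section 4

### A.1 Proof of Lemma 1

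Replace $\lambda$ by $\lambda/W$ in (3) and multiply by $W>0$. Along any curve with velocity in $[0,1]^3$, this gives

$$W(\dot s\dot p+\dot\alpha\dot q_1+\dot\beta\dot q_2)+\lambda(\dot\varphi-q_1\dot\alpha+q_2\dot\beta)\le\sigma(\lambda^2/W+|\lambda|). \tag{5}$$

Two operations preserve (3), because each only changes the sign of the bracket multiplying $\lambda$:

- the *swap*, which exchanges $\alpha$ with $\beta$ and $q_1$ with $q_2$, and negates $\varphi$;
- the *reflection*, which replaces $\mathbf q(c)$ by $-\mathbf q(\mathbf 1-c)$ and $\varphi(c)$ by $\varphi(\mathbf 1-c)$, where $\mathbf 1=(1,1,1)$.

Put $a=3\theta/2\le1/4$. On the unit square define

$$g=\min(\alpha,\beta)\,(1-\max(\alpha,\beta)),\qquad \rho=120\,g\operatorname{sgn}(\alpha-\beta),\qquad \mu=60a\,g^2 .$$

Note that $\iint g=1/12$. We estimate

$$\mathcal J=\iint(\rho\varphi+\mu p)(\tfrac12,\alpha,\beta)\,d\alpha\,d\beta$$

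from above in terms of the values at $(0,0,0)$, and from below in terms of the values at $(1,1,1)$.

**Step 1: A curve from the origin.** Let $\omega(t)=20t(1-t)^3$, and put

$$W_0(t)=\int_t^1\omega(t')\,dt',\qquad W_1(t)=\int_t^12at'\omega(t')\,dt' .$$

Then $W_0(0)=1$ and $W_1(0)=2a/3=\theta$. Define $s_0(t)=\int_0^tW_1/W_0$, so that $0\le s_0'\le2a$. Let $c_0(t)=(s_0(t),t,t)$.

With $W=W_0$ and $\lambda=0$, inequality (5) along $c_0$ reads $W_1\dot p+W_0(\dot q_1+\dot q_2)\le0$. Integration by parts gives

$$\int_0^1\omega(t)\,(2at\,p+q_1+q_2)(c_0(t))\,dt\le(\theta p+q_1+q_2)(0,0,0). \tag{6}$$

**Step 2: Segments leaving the curve.** Fix $\beta\in(0,1)$. For $\beta\le\alpha\le1$, let

$$c_\beta(\alpha)=\big(s_0(\beta)+a\beta(\alpha-\beta),\ \alpha,\ \beta\big).$$

Its first coordinate is at most $a\beta(3-\beta)\le2a\le1/2$. Take

$$W=20\beta(1-\alpha)^3,\qquad \lambda=-\partial_\alpha W=60\beta(1-\alpha)^2 .$$

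Then $-\partial_\alpha\lambda=\rho$, $\ a\beta\lambda=\mu$, $\ \lambda^2/W=180g$ and $\lambda\le60g$. Thus (5) along $c_\beta$ gives

$$\frac{d}{d\alpha}\big[W(a\beta p+q_1)+\lambda\varphi\big]+\rho\varphi+\mu p\le240\,\sigma g .$$

Both $W$ and $\lambda$ vanish at $\alpha=1$. Integrating, we obtain

$$\int_\beta^1(\rho\varphi+\mu p)(c_\beta(\alpha))\,d\alpha\le\big[\omega(\beta)(a\beta p+q_1)+60\beta(1-\beta)^2\varphi\big](c_0(\beta))+240\,\sigma\int_\beta^1g\,d\alpha. \tag{7}$$

**Step 3: Moving to the middle plane.** For $0<\beta<\alpha<1$, move from $c_\beta(\alpha)$ to $(\frac12,\alpha,\beta)$ with velocity $(1,0,0)$. The distance is at most $1/2$. Apply (5) with the constants $W=\mu$ and $\lambda=\rho$. Since $\rho^2/\mu=160/\theta$,

$$(\rho\varphi+\mu p)(\tfrac12,\alpha,\beta)\le(\rho\varphi+\mu p)(c_\beta(\alpha))+\sigma(80/\theta+60g). \tag{8}$$

**Step 4: Summation.** Combine (7) and (8), and integrate over $\beta$. This bounds the part of $\mathcal J$ over $\{\beta<\alpha\}$. The swap gives the corresponding bound over $\{\alpha<\beta\}$, with $q_2$ in place of $q_1$ and with the opposite sign on $\varphi(c_0)$. When the two bounds are added, the terms in $\varphi(c_0)$ cancel. By (6),

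$$\mathcal J\le(\theta p+q_1+q_2)(0,0,0)+\sigma(80/\theta+25).$$

Under $(\alpha,\beta)\mapsto(1-\alpha,1-\beta)$, the weight $\mu$ is unchanged and $\rho$ changes sign. The reflection therefore gives

$$-\mathcal J\le-(\theta p+q_1+q_2)(1,1,1)+\sigma(80/\theta+25).$$

Add the last two inequalities and use $50\le10/\theta$. ∎

### A.2 Proof of Lemma 2

First suppose that $S$ is $C^1$. Write a state as $(z,y)$, where $y$ is token $i$ and $z$ collects the other tokens. Write $S=(S_1,S_2)$ accordingly. Put

$$X'-X=(\zeta,v),\qquad SX'-SX=(\xi,u),\qquad v_\pm=\tfrac12(v\pm u).$$

Each of $\zeta,v,\xi,u,v_\pm$ has norm at most $\kappa$. For $c=(s,\alpha,\beta)$, define the linear maps

$$Ac=(s\zeta,\ \alpha v_++\beta v_-),\qquad Bc=(s\xi,\ \alpha v_+-\beta v_-).$$

Then $A\mathbf 1=X'-X$ and $B\mathbf 1=SX'-SX$. Checking the vertices of the cube shows that, for $c\in[0,1]^3$, the point $X+Ac$ is within $\kappa/\sqrt2$ of the centre of $\mathcal B$, and $\|Bc\|\le\sqrt2\kappa\le R$. Moreover,

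$$\Sigma:=\tfrac12(A^\top A+B^\top B)=\operatorname{diag}\big(\tfrac12(|\zeta|^2+|\xi|^2),\ |v_+|^2,\ |v_-|^2\big).$$

Let $y=x_i+\alpha v_++\beta v_-$ be token $i$ of $X+Ac$. Define

$$\mathbf q(c)=B^\top S(X+Ac)-\Sigma c,$$

$$\varphi(c)=\langle y,S_2(X+Ac)\rangle-\tfrac12|y|^2-\tfrac12|v_+|^2\alpha^2+\tfrac12|v_-|^2\beta^2 .$$

In particular, $q_1=\langle v_+,S_2\rangle-|v_+|^2\alpha$ and $q_2=-\langle v_-,S_2\rangle-|v_-|^2\beta$. With $J=DS(X+Ac)$ and $Y=(0,y)$, differentiation gives

$$D\varphi\,\dot c-q_1\dot\alpha+q_2\dot\beta=\langle Y,(J-I)A\dot c\rangle .$$

Put $E=JY-Y$, so that $\|E\|\le\tau R$. Since $\|J\|\le1$,

$$\langle B\dot c+\lambda Y,\ J(A\dot c+\lambda Y)\rangle\le\tfrac12\|B\dot c+\lambda Y\|^2+\tfrac12\|A\dot c+\lambda Y\|^2 .$$

Expanding both sides yields, for $\dot c\in[0,1]^3$,

$$\langle\dot c,D\mathbf q\,\dot c\rangle+\lambda\langle Y,(J-I)A\dot c\rangle\le-\lambda\langle B\dot c,E\rangle-\lambda^2\langle Y,E\rangle\le\tau R^2(|\lambda|+\lambda^2).$$

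This is (3) with $\sigma=\tau R^2$. Between $(0,0,0)$ and $(1,1,1)$, the increment of $p$ is $\frac12(|\xi|^2-|\zeta|^2)$, and the increment of $q_1+q_2$ is $\frac12(|u|^2-|v|^2)$. Lemma 1 now gives the claim.

For general $S$, convolve with a smooth probability density supported in a ball of radius $t<\kappa/4$. The result is smooth and nonexpansive on the concentric ball of radius $3\kappa/4$, which contains every point used above. Since $\|DS-I\|\le2$, it satisfies the radial hypothesis with $\tau R+2t$ in place of $\tau R$. Apply the smooth case and let $t\to0$. ∎

## Appendix B Rigidity of Nonexpansive Sublayers

### B.1 Proof of Theorem 1 and Corollary 1

**Necessity.** Let $X\in U$ be a point where $T$ is differentiable. Put $J=DT(X)$ and $\hat x_j=x_j/|x_j|$. For a direction $V=(v_1,\dots,v_n)$, define $b,b'\in\mathbb R^n$ by

$$b_j=\langle\hat x_j,DF_j(X)V\rangle,\qquad b'_j=\langle\hat x_j,v_j\rangle .$$

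We claim that $b=0$. Let $a\in\mathbb R^n$ have nonzero coordinates and be a point of differentiability of $\Phi$. By Section 4.1, $J$ fixes $Y=\sum_ja_j\iota_j\hat x_j$. Hence $\|Y+tJV\|_\Phi\le\|Y+tV\|_\Phi$ for all real $t$. Since $|a_j\hat x_j+tv_j|=|a_j+tb_j'|+O(t^2)$, and similarly for $JV$, this reads

$$\Phi(a+t(b'+b))\le\Phi(a+tb')+O(t^2).$$

Using both signs of $t$, we get $\langle\nabla\Phi(a),b\rangle=0$. This holds for almost every $a$, so the Lipschitz function $\Phi$ is invariant under translation by $b$. Thus $\Phi(b)=\Phi(0)=0$, which proves the claim.

If instead $F$ is dissipative, take $Y=\iota_j\hat x_j$. Then $DF(X)Y=0$, and $\langle Y+tV,DF(X)(Y+tV)\rangle\le0$ for all $t$. The coefficient of $t$ must vanish, so again $b_j=0$.

Now consider the locally Lipschitz function $\psi(X)=-\langle x_i,F_i(X)\rangle$. By the claim, its gradient equals $-\iota_iF_i(X)$ almost everywhere. This expression is continuous, so $\psi$ is $C^1$ and has that gradient everywhere. The slices of $U$ on which $x_i$ is fixed are convex, so $\psi$ is constant on each of them. Therefore $\psi(X)=\psi_i(x_i)$ and $F_i(X)=-\nabla\psi_i(x_i)$, which is (4).

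Finally, vary token $i$ alone. Dissipativity gives $\nabla^2\psi_i\succeq0$ almost everywhere. Nonexpansiveness gives $\|I-\nabla^2\psi_i\|\le1$, that is, $0\preceq\nabla^2\psi_i\preceq2I$ almost everywhere. The projection of $U$ is convex, so the stated properties of $\psi_i$ follow.

**Sufficiency.** The bounds $0\preceq\nabla^2\psi_i\preceq2I$ make each map $I-\nabla\psi_i$ nonexpansive. A sign-invariant norm is nondecreasing in the absolute values of the coordinates, so $T$ is nonexpansive for $\|\cdot\|_\Phi$.

**The corollary.** Let $X,X'$ belong to the convex set, with $x_i=x_i'$, and let $X_0$ be an interior point. For $0<t\le1$, the states $(1-t)X+tX_0$ and $(1-t)X'+tX_0$ are interior and share token $i$. Theorem 1 and the limit $t\to0$ give $T_k(X)_i=T_k(X')_i$ for $k>K_0$. Induct on $k$ and pass to the limit. ∎

### B.2 Proof of Theorem 2

Let $\mathcal H$ be the range of $\Pi$. Fix a unit vector $e\in\mathcal H$, a vector $v\in\mathbb R^d$, and two contexts $z,z'\in(\mathbb R^d)^{n-1}$. For small $\eta>0$, apply dissipativity to $X=(z,t(e+\eta v))$ and $X'=(z',te)$. Since $F$ is bounded,

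$$t\eta\,\langle F_n(X)-F_n(X'),v\rangle\le O(1)\qquad(t\to\infty).$$

Divide by $t\eta$, let $t\to\infty$, and then let $\eta\to0$. As $v$ is arbitrary,

$$G_n(\mathrm{LN}_\epsilon z,e)=G_n(\mathrm{LN}_\epsilon z',e).$$

The range of $\mathrm{LN}_\epsilon$ is the open unit ball of $\mathcal H$. By analyticity, $G_n(\cdot,e)$ is constant on all of $\mathcal H^{n-1}$.

Merge heads whose score functions agree on $\mathcal H\times\mathcal H$ by adding their value matrices. The affine maps $e\mapsto\Pi(Q_he+q_h)$ on $\mathcal H$ are then pairwise distinct. Since $\dim\mathcal H\ge2$, finitely many proper affine subspaces cannot cover the unit sphere. We may therefore choose $e$ at which these maps take distinct values. For $y$ in a dense subset of $\mathcal H$, the numbers $s_h=\langle Q_he+q_h,y\rangle$ are then distinct.

Set all $n-1$ context arguments of $G_n(\cdot,e)$ equal to $e+ty$, and compare with $t=0$. By (1),

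$$\sum_h\frac{(n-1)\exp(ts_h)}{1+(n-1)\exp(ts_h)}\,V_hy=0\qquad(t\ne0).$$

This identity extends meromorphically in $t$. If $s_h\ne0$, the coefficient of $V_hy$ has its poles on the line $\operatorname{Re}t=-\log(n-1)/s_h$. These lines are distinct because $n\ge3$. If $s_h=0$, the coefficient is a nonzero constant. The coefficients are therefore linearly independent, and $V_hy=0$ for every $h$. By density, each $V_h$ vanishes on $\mathcal H$. Hence $F_i\equiv b_0$ for all $i$. ∎

## Appendix C Scaling Laws of Context Influence

### C.1 Proof of Theorem 3

Take $X,X'$ and $i$ as in Definition 2. Integrating $DT_k$ along the successive segments gives

$$\|f_kX-f_kX'\|\le\Lambda w\le m\kappa\qquad\text{for all }k.$$

In particular, $\mathcal C(w)\le\Lambda w$. Also $\kappa\le R/2$, because an open ball of radius $\kappa$ in token space lies in $\{0<|y|\le R\}$.

Put $\tau_k=\log\ell_k+\epsilon M_kr^{-3}$, so that $\sum_k\tau_k=\Delta$. The map $S=T_k/\ell_k$ is nonexpansive on every ball in $U_k$. By (2) and $1-1/\ell_k\le\log\ell_k$, it satisfies the radial hypothesis of Lemma 2 with $\tau=\tau_k$.

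Let $b_k=\|f_kX-f_kX'\|_\theta^2$, where $0<\theta\le1/6$. Divide the segment $[f_{k-1}X,f_{k-1}X']$ into $m$ equal pieces. Lemma 2 on each piece and the triangle inequality give

$$b_k\le\ell_k^2\big(b_{k-1}+340\,m^2R^2\tau_k/\theta\big).$$

Since $x_i=x_i'$, we have $b_0\le\theta w^2$. Therefore

$$|f_L(X)_i-f_L(X')_i|^2\le b_L\le\Lambda^2\big(\theta w^2+340\,m^2R^2\Delta/\theta\big).$$

If $\Delta=0$, let $\theta\to0$. Otherwise consider $\theta=8mR\sqrt\Delta/w$. If this value is at most $1/6$, the last bound is at most $51\Lambda^2mRw\sqrt\Delta$. If it exceeds $1/6$, the first bound gives $\mathcal C(w)^2\le\Lambda^2w^2\le48\Lambda^2mRw\sqrt\Delta$. This proves the theorem for finite $L$. For an infinite stack, apply it to each truncation and let $L\to\infty$. ∎

### C.2 Proof of Theorem 4

We work in $\mathbb R^2$ with $\Pi=I$. For LayerNorm, identify $\mathbb R^2$ with the mean-zero plane of $\mathbb R^3$ and let the sublayer leave the means unchanged. This does not change $\ell_k$.

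In case (i), put $\chi=0$. In case (ii), put $\chi=\delta=\min\{1,\epsilon L\}$. In both cases let

$$\eta=\min\{w,\sqrt w\,\delta^{1/4}\}.$$

It suffices to obtain $\mathcal C(w)\ge c\eta$. The two inputs are

$$X^\circ=(-e_1,e_1),\qquad X'=(-e_1+we_2,\ e_1).$$

Let $\Omega$ be the closed ball of radius $1/2$ about $X^\circ$.

**Step 1: An explicit sublayer.** For $(z,x)\in\Omega$, write $z=\rho'(-1,\zeta)$ and $x=\rho(1,t)$. Then $\rho,\rho'\in[\frac12,\frac32]$ and $|t|,|\zeta|\le1$. Let $a,b\in(0,\frac14]$ be absolute constants chosen below, and put $\gamma=a/L$. Define

$$H(t,\zeta)=-\tfrac12t^2+b\eta^2\sin(\zeta/w)\sin(t/\eta),$$

$$F_1=-\gamma\big(\mathrm{LN}_\epsilon z-\mathrm{LN}_\epsilon(-e_1)\big),\qquad F_2=\gamma\big[(H-tH_t,\ H_t)-\chi(x-e_1)\big].$$

The map $T=I+F$ fixes $X^\circ$. The choice of $\eta$ gives

$$-\tfrac32\le H_{tt}\le-\tfrac12,\qquad |H_{t\zeta}|\le b,\qquad |H_\zeta|\le b\sqrt\delta .$$

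**Step 2: The Lipschitz constant.** Let $V=(\dot z,\dot x)$, and let dots denote derivatives in this direction. The symmetric matrix $D\mathrm{LN}_\epsilon(z)$ has eigenvalue $(|z|^2+\epsilon)^{-1/2}$ orthogonally to $z$, and eigenvalue $\epsilon(|z|^2+\epsilon)^{-3/2}$ along $z$. Put $\mathcal Q=\langle\dot z,D\mathrm{LN}_\epsilon(z)\dot z\rangle$. Since $\zeta$ is constant along rays, there is an absolute $c_1>0$ such that on $\Omega$

$$\mathcal Q\ge c_1(\dot\zeta^2+\epsilon|\dot z|^2),\qquad |D\mathrm{LN}_\epsilon(z)\dot z|^2\le2\mathcal Q .$$

For the second token,

$$\dot F_2/\gamma=H_\zeta\dot\zeta\,(1,0)+(H_{tt}\dot t+H_{t\zeta}\dot\zeta)\,(-t,1)-\chi\dot x,\qquad \langle\dot x,(-t,1)\rangle=\rho\dot t .$$

Choose $b$ with $11b^2\le c_1$. The arithmetic–geometric mean inequality gives

$$\begin{aligned}\langle V,DF\,V\rangle/\gamma&\le-\mathcal Q-\tfrac14\dot t^2-\chi|\dot x|^2+\tfrac32b|\dot t||\dot\zeta|+b\sqrt\delta\,|\dot\zeta||\dot x|\\&\le-\tfrac12\mathcal Q-\tfrac18\dot t^2-\chi|\dot x|^2+\tfrac14\delta|\dot x|^2 .\end{aligned}$$

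The same formulas give $\|DF\,V\|^2\le C_1\gamma^2(\mathcal Q+\dot t^2+\chi|\dot x|^2)$, with $C_1$ absolute. Choose $a$ with $C_1a\le1/4$. Then

$$\|DT\,V\|^2-\|V\|^2\le\gamma\big[-\tfrac12\mathcal Q+(\tfrac12\delta-\chi)|\dot x|^2\big].$$

In case (i), the Lipschitz constant of $T$ on $\Omega$ is therefore at most $\exp(\delta/(4L))$. In case (ii), it is strictly less than one. In both cases, the first $L$ iterates of $X'$ stay within $e^{1/4}w<1/4$ of $X^\circ$. Hence $U_k\subset\Omega$ for all $k$.

**Step 3: The influence.** Along the orbit of $X'$, the second coordinate of $z$ is multiplied at each step by a number in $[1-2\gamma,1]$. It therefore stays in $[w/2,w]$. Consequently $\zeta/w\in[1/3,2]$ and $\sin(\zeta/w)\ge1/4$.

The second coordinate $u_k=\rho t$ of $x$ satisfies $u_0=0$ and

$$u_{k+1}=(1-\gamma/\rho-\gamma\chi)\,u_k+\gamma b\eta\sin(\zeta/w)\cos(t/\eta).$$

The first factor lies in $[1-3\gamma,1]\subset[0,1]$. Thus $|u_k|\le ab\eta$ for $k\le L$, which gives $|t|\le\eta$ and $\cos(t/\eta)\ge1/2$. It follows that

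$$u_L\ge(1-3\gamma)^L\,ab\eta/8\ge ab\eta/32 .$$

Since $X^\circ$ is fixed, the influence is at least $ab\eta/32$.

**Step 4: The branch as a function of normalized tokens.** Let $y=(y_1,y_2)=(\mathrm{LN}_\epsilon z,\mathrm{LN}_\epsilon x)$, and let $\mathcal K$ be the compact image of $\Omega$. On $\mathcal K$, the first coordinate of $y_1$ is below $-1/4$ and that of $y_2$ is above $1/4$. The variables $\zeta$ and $t$ are, up to sign, ratios of the coordinates of $y_1$ and $y_2$. In case (ii), we also have $x=\sqrt\epsilon\,y_2/\sqrt{1-|y_2|^2}$. Hence $F=\Gamma(y)$, with $\Gamma$ smooth near $\mathcal K$.

The Lipschitz constant of $\Gamma$ on $\mathcal K$ is bounded by an absolute constant. This is clear for $F_1$, and for the terms in $H$ it follows from Step 1. For the remaining term in case (ii), note that $\gamma\chi\le\epsilon$. On the disc $|x-e_1|\le1/2$ we have $D\mathrm{LN}_\epsilon\succeq(\epsilon/6)I$, so the inverse of $\mathrm{LN}_\epsilon$ is $(6/\epsilon)$-Lipschitz on the image of that disc.

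**Step 5: Realization by attention.** Put $v=y_1-y_2$. With two tokens and the causal mask, (1) becomes

$$G_1=b_0+\sum_hV_hy_1,\qquad G_2=b_0+\sum_hV_hy_2+\sum_h\frac{V_hv}{1+\exp(-\langle Q_hy_2+q_h,v\rangle)} .$$

Each score is an arbitrary linear functional of $\Theta(y)=(v,vy_2^\top)\in\mathbb R^6$.

One head with zero score and value matrix $-\gamma I$, together with $b_0=\gamma\,\mathrm{LN}_\epsilon(-e_1)$, realizes $F_1$ exactly. Let $G_2^0$ be its second component. Now add a pair of heads with opposite scores $\pm2\langle\phi,\Theta\rangle$ and opposite value matrices $\pm ue_1^\top$, where $\phi\in\mathbb R^6$ and $u\in\mathbb R^2$ are arbitrary. This pair leaves $G_1$ unchanged and adds to $G_2$ the term

$$\langle e_1,v\rangle\tanh\langle\phi,\Theta(y)\rangle\,u .$$

The compact set $\Theta(\mathcal K)$ lies in the open half-space $\langle e_1,v\rangle<0$. There $\Theta$ has a smooth left inverse, given by $y_2^\top=e_1^\top(vy_2^\top)/\langle e_1,v\rangle$ and $y_1=y_2+v$. Cutting off inside this half-space and extending oddly, we obtain a smooth odd map $\Psi:\mathbb R^6\to\mathbb R^2$ with

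$$\Gamma_2-G_2^0=\langle e_1,v\rangle\,\Psi(\Theta(y))\qquad\text{on }\mathcal K .$$

On any ball centred at the origin, the functions $\tanh\langle\phi,\cdot\rangle$ span a $C^1$-dense subspace of the smooth odd functions. Indeed, their derivatives in $\phi$ at $\phi=0$ lie in the $C^1$-closure of the span. These derivatives give every monomial of odd degree, because all odd Taylor coefficients of $\tanh$ are nonzero. Odd polynomials are $C^1$-dense among smooth odd functions.

Finitely many heads therefore approximate $\Gamma$ on $\mathcal K$, and hence $F$ on $\Omega$, with an error whose supremum and Lipschitz constant are as small as we wish. Since $L$ is fixed, a sufficiently accurate approximation has all of the following properties:

- the hidden states stay within $1/4$ of $X^\circ$;
- the influence is at least $ab\eta/64$;
- $\log\Lambda\le\delta/3$ in case (i), and $\Lambda=1$ in case (ii);
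- each $M_k$ is bounded by an absolute constant. ∎

### C.3 Proof of Theorem 5

For each value of $s_n$, choose one sequence in the support that ends in that value. Running the model on this reference sequence defines a predictor that depends only on $s_n$. Its cross-entropy risk is at least $H(y\mid s_n)$.

The logits of this predictor differ from those of the model by at most $L_0\mathcal C(w)$ in the maximum norm. Cross-entropy is 2-Lipschitz in that norm. The risk of the model is therefore at least $H(y\mid s_n)-2L_0\mathcal C(w)$. Subtract the Bayes risk $H(y\mid s)$ and apply Theorem 3.

For sharpness, let $s_1$ be a uniform bit, let $s_2$ be constant, and let $y=s_1$. Then $\mathsf I=\log2$ and the Bayes risk is zero. Embed the two sequences as the inputs of Theorem 4, with $w=1/8$. The two final states of the second token are at a distance $u$ with $c\delta^{1/4}/8\le u\le1$, where $\delta=\min\{1,\epsilon L\}$ in case (ii).

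Take one logit to be zero. Take the other to be the signed distance to the perpendicular bisector of the two final states, oriented to match the labels. This readout has $L_0=1$, and its risk is

$$\log(1+e^{-u/2})\le\log2-\frac u4+\frac{u^2}{32}\le\log2-\frac u8 .$$

This proves the claim with $c'=c/64$. ∎
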